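\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pB}{p_{\mathcal{B}}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Short Proof of the Implicit Bias of Mirror Flow\\ for Wide Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Liang and Mont\'ufar on mirror flow for regression with wide two-layer networks. We follow a single vector, the time integral of the training residual, whose dimension does not grow with the width. This vector determines the learned function up to a vanishing error, and interpolation of the data determines its limit. No linearized flow and no finite-width optimization problem is needed. For unscaled potentials we recover lazy training, the agreement with gradient flow, and the variational problem for univariate ReLU networks. For scaled potentials the argument also removes the requirement that the potential have a large quadratic part. The original statements need two hypotheses made explicit, and we show by example that neither can be dropped.
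\end{abstract}

\section{Introduction}

A wide network can fit a finite data set in many ways, and the training algorithm decides which one is returned. \citet{LM} determined this choice for two-layer networks trained by mirror flow on the squared loss. For a fixed potential, their Theorem~2 shows that the infinite-width predictor is that of gradient flow. For univariate ReLU networks, the change in the network function minimizes a weighted curvature integral plus two further quadratic terms. For a potential that is rescaled with the width, their Theorem~9 gives a curvature penalty that depends on the potential.

Their proofs pass through several intermediate problems. The flow is compared, at all times, with a second flow in which only the output weights move. The limit of the second flow is identified as a Bregman projection in $\R^n$. These projections are shown to converge, as the width $n$ grows, to the solution of an infinite-dimensional problem, which is finally transferred to function space.

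We compute the learned function directly. Let $r(t)\in\R^m$ be the residual on the $m$ training points, and let
\[
\lambda(t)=\int_0^t r(u)\dd u .
\]
Integrating the equation of motion shows that the network function has changed by $h_{\lambda(t)}$, up to a vanishing error, where $(h_\lambda)_{\lambda\in\R^m}$ is an explicit deterministic family. Exactly one member of this family takes the values $r(0)$ on the training inputs. Since the trained network fits the data, it has found that member.

\subsection{Contributions}

\begin{itemize}[leftmargin=*]
\item We prove the theorem for unscaled potentials (Theorem~\ref{thm:uns}). All its statements about the dynamics follow from one kernel estimate and one linear system of size $m$.
\item We prove the theorem for scaled potentials (Theorem~\ref{thm:sc}) by confining $\lambda(t)$ to a ball. This covers every potential of \citet{LM} without their threshold on the quadratic coefficient, and it identifies the learned function in every input dimension.
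\item We make explicit two hypotheses without which the original statements can fail: centered output weights, and a condition on the data that is automatic for univariate inputs (Remark~\ref{rem:hyp}).
\end{itemize}

\subsection{Related works}

\paragraph{Implicit bias of mirror descent}
The setting and both variational problems are due to \citet{LM}, who build on \citet{JM}. We know of no other proof of their theorems. For linear models, \citet{Gun} identify the limit of mirror descent by noting that the accumulated gradients supply a Lagrange multiplier, and \citet{Wood} use the integrated residual in the same role. This is the origin of our $\lambda$. The use of finitely many multipliers to minimize a convex integral functional is classical \citep{BL,CM}. More recently, \citet{Jac} studied mirror flow for homogeneous networks in classification, where the limit is described by a margin problem.

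\paragraph{Lazy training}
Bounding the length of a trajectory up to its first exit from a ball is a standard argument \citep{Du,OS,COB}, which \citet{RBU} extend to mirror descent. Writing a test prediction as a time integral of the tangent kernel against the residual is also standard \citep{Aro,Dom}. We use both. As in \citet{Du} and \citet{LM}, we prove independence of the features by inspecting their kinks.

\paragraph{Representation cost}
The splitting of output weights into even and odd parts comes from \citet{Sav} and \citet{Ong}. For uniform biases, \citet[Proposition~2]{Bach} expresses the squared kernel norm as a curvature integral plus boundary terms. Our computation in Appendix~\ref{app:func} is a condensed form of the one in \citet{LM}. The main simplification lies in the steps before it.

\section{Problem Setup}

Let $\sigma$ be the ReLU or the absolute value. For $z=(w,b)\in\R^d\times\R$ put $\sigma_x(z)=\sigma(w^Tx-b)$. The network is
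\[
f(x,\theta)=\sum_{k=1}^n a_k\sigma_x(z_k)+a_0,
\]
where $\theta$ collects $z_1,\dots,z_n$, the output weights $a=(a_1,\dots,a_n)$ and the output bias $a_0$. The initial parameter $\hat\theta$ consists of independent samples
\[
\hat w_k\sim\operatorname{Unif}(\mathbb S^{d-1}),\qquad \hat b_k\sim\cB,\qquad \hat a_k\sim n^{-1/2}\cA,\qquad \hat a_0\sim\cD .
\]
Here $\cA,\cB,\cD$ are sub-Gaussian, $\E\cA=0$, and $\cB$ has an even continuous density $\pB$ with closed support $S$. Let $\mu$ be the law of $\hat z_k$, and let $b_*=\min_{b\in S}|b|$. Norms without a subscript are Euclidean or spectral.

\begin{assumption}\label{as:data}
The training data $(x_i,y_i)_{i=1}^m$ satisfy: (i) the $x_i$ are distinct and $\|x_i\|\in S$; (ii) the inputs of norm exactly $b_*$, if any, are affinely independent.
\end{assumption}

Let $r=(y_i-f(x_i,\theta))_{i=1}^m$, let $J$ be the matrix with rows $\nabla_\theta f(x_i,\theta)^T$, and let $Q=(\nabla^2\Phi(\theta))^{-1}$ for a potential $\Phi$. Mirror flow for the loss $\|r\|^2/(2m)$ with learning rate $\eta_0/n$ starts at $\hat\theta$ and obeys
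\begin{equation}\label{eq:flow}
\dot\theta=\frac{\eta_0}{mn}\,QJ^Tr,\qquad\text{hence}\qquad \dot r=-\frac{\eta_0}{m}\,Hr,\quad H=\frac1n JQJ^T .
\end{equation}
Since $\eta_0$ only rescales time, all proofs take $\eta_0=m$.

A solution is a locally absolutely continuous curve that satisfies \eqref{eq:flow} almost everywhere, where each occurrence of $\sigma'(0)$ may take any value between the two one-sided derivatives. A differential inclusion with an upper semicontinuous right-hand side having nonempty compact convex values, such as this one, has local solutions, and they can be continued while they stay bounded \citep[Chapter~2]{AC}. The chain rule holds for any choice of $\sigma'(0)$, because an absolutely continuous function has derivative zero almost everywhere on its zero set. Our results apply to every maximal solution.

We write
\[
s(z)=(\sigma_{x_i}(z))_{i=1}^m,\qquad K(x,x')=\int\sigma_x\sigma_{x'}\dd\mu,\qquad K_x=(K(x,x_i))_{i=1}^m,\qquad G=\int ss^T\dd\mu .
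\]
The matrix $G$ is positive definite by Lemma~\ref{lem:gram}. The data and the test input stay fixed as $n\to\infty$. ``With high probability'' means with probability tending to one. The symbols $O_p$ and $o_p$ denote orders in probability. They always stand for terms bounded by a random variable that depends on $\hat\theta$ alone, so they are uniform in time and in the choice of solution.

\section{Main Results}

We state the two theorems and then outline their proofs.

\subsection{Mirror flow with unscaled potentials}

\begin{assumption}\label{as:uns}
$\Phi(\theta)=\sum_j\phi(\theta_j-\hat\theta_j)$, where $\phi\in C^2(\R)$ and $\phi''>0$.
\end{assumption}

For $d=1$, let $\cF_{\rm ReLU}$ consist of the functions $h(x)=\int\alpha(w,b)[wx-b]_+\dd\mu$ with $\alpha$ uniformly continuous on $\supp\mu$. With the convention $0/0=0$, put
\begin{gather*}
\cG_1(h)=\int_S\frac{h''(x)^2}{\pB(x)}\dd x,\qquad
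\cG_2(h)=\big(h'(+\infty)+h'(-\infty)\big)^2,\\
\cG_3(h)=\frac1{\E\cB^2}\Big(\int_S h''(x)|x|\dd x-2h(0)\Big)^2 .
\end{gather*}

\begin{theorem}[\textbf{Unscaled potentials, ReLU networks}]\label{thm:uns}
Let $\sigma$ be the ReLU, let $d\ge1$, and let Assumptions~\ref{as:data} and~\ref{as:uns} hold. Put $\bar h(x)=K_x^TG^{-1}r(0)$.
\begin{enumerate}[(a),leftmargin=*]
\item There are constants $C_1,C_2>0$ such that, with high probability, the flow exists for all time, has a limit $\theta(\infty)$, and satisfies
\begin{equation}\label{eq:lazy}
\|\theta(t)-\hat\theta\|_\infty\le C_1n^{-1/2},\qquad \|r(t)\|\le e^{-\eta_0C_2t}\|r(0)\|\qquad(t\ge0).
\end{equation}
Moreover, $\sup_{t\ge0}\|H(t)-H(0)\|\to0$ in probability.
\item For each $x\in\R^d$, we have $f(x,\theta(\infty))-f(x,\hat\theta)-\bar h(x)\to0$ in probability. In particular, $f(x,\theta(\infty))-f(x,\theta_{\rm GF}(\infty))\to0$ in probability, where $\theta_{\rm GF}$ is gradient flow started at $\hat\theta$.
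\item If $d=1$, then $\bar h$ is the unique solution of
\[
\min_{h\in\cF_{\rm ReLU}}\ \cG_1(h)+\cG_2(h)+\cG_3(h)\quad\text{subject to}\quad h(x_i)=y_i-f(x_i,\hat\theta),\quad i=1,\dots,m.
\]
If also $S\subset[-B,B]$, then $\cG_3(h)=\big(B(h'(+\infty)-h'(-\infty))-h(B)-h(-B)\big)^2/\E\cB^2$.
\end{enumerate}
\end{theorem}

\begin{remark}[Hypotheses]\label{rem:hyp}
This is Theorem~2 of \citet{LM}, with two conditions made explicit. The first is $\E\cA=0$, which is often part of the definition of a sub-Gaussian variable. It keeps $r(0)$ bounded in probability, a fact that their proof also uses. The second is Assumption~\ref{as:data}(ii). It is automatic if $d=1$, if $0\in S$, or if the support in (i) is read as the set $\{\pB>0\}$, since in each case at most two inputs have norm $b_*$. Whenever (i) holds and (ii) fails, \eqref{eq:lazy} is false for generic labels. Appendix~\ref{app:hyp} gives the counterexamples for both conditions.
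\end{remark}

\subsection{Mirror flow with scaled potentials}

\begin{assumption}\label{as:sc}
$\Phi(\theta)=n^{-2}\sum_j\phi(n(\theta_j-\hat\theta_j))$, where $\phi\in C^2(\R)$, $\phi''>0$ and $\phi'(\R)=\R$.
\end{assumption}

Let $D_\phi(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v)$. Subtracting an affine function from $\phi$ changes neither $D_\phi$ nor the flow, so we take $\phi(0)=\phi'(0)=0$. Then $\xi=(\phi')^{-1}$ is a $C^1$ bijection of $\R$ with $\xi(0)=0$ and $\xi'>0$. For compact $S$, define
\begin{equation}\label{eq:family}
h_\lambda(x)=\int\xi(\lambda^Ts)\,\sigma_x\dd\mu\qquad(\lambda\in\R^m).
\end{equation}
For $d=1$, let $\cF_{\rm Abs}$ consist of the functions $h(x)=\int\alpha(w,b)|wx-b|\dd\mu$ with $\alpha$ uniformly continuous on $\supp\mu$ and even, that is, $\alpha(-z)=\alpha(z)$.

\begin{theorem}[\textbf{Scaled potentials, absolute value networks}]\label{thm:sc}
Let $\sigma$ be the absolute value, let $d\ge1$, let $S$ be compact, and let Assumptions~\ref{as:data} and~\ref{as:sc} hold.
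\begin{enumerate}[(a),leftmargin=*]
\item For every $\rho>0$ there are constants $C_1,C_2>0$ such that the following holds with high probability. If $\|r(0)\|\le\rho$, then the flow exists for all time, has a limit $\theta(\infty)$, and satisfies
\begin{equation}\label{eq:lazy-sc}
\|\theta(t)-\hat\theta\|_\infty\le C_1n^{-1},\qquad \|r(t)\|\le e^{-\eta_0C_2t}\|r(0)\|\qquad(t\ge0).
\end{equation}
\item Exactly one function $\bar h$ in the family \eqref{eq:family} satisfies $\bar h(x_i)=r_i(0)$ for all $i$. For each $x\in\R^d$, we have $f(x,\theta(\infty))-f(x,\hat\theta)-\bar h(x)\to0$ in probability.
\item If $d=1$, then $\bar h$ is the unique solution of
\[
\min_{h\in\cF_{\rm Abs}}\int_S D_\phi\Big(\frac{h''(x)}{2\pB(x)},0\Big)\pB(x)\dd x\quad\text{subject to}\quad h(x_i)=y_i-f(x_i,\hat\theta),\quad i=1,\dots,m.
\]
\end{enumerate}
Parts (a) and (b) also hold for the ReLU.
\end{theorem}

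\begin{remark}[Potentials and constants]
Theorem~9 of \citet{LM} treats $\phi(u)=(\psi(u)+\omega u^2)/(1+\omega)$ with $\psi\in C^3$ convex and $\omega$ above a threshold. Assumption~\ref{as:sc} holds for every $\omega>0$. It also holds for the hypentropy, $\phi'(u)=\operatorname{arcsinh}(u/\beta)$, for every $\beta>0$. As in their proof, the constants depend on the size of $r(0)$, which is bounded in probability. This dependence cannot be removed (Appendix~\ref{app:hyp}).
\end{remark}

\subsection{Framework for the proofs}

\paragraph{The residual is integrable}
Near $\hat\theta$, the gradient $\nabla_\theta f(x,\theta)$ is the vector of initial features, whose norm is of order $\sqrt n$, plus a remainder of norm $O_p(1)$. The remainder contains every derivative of $\sigma$, so changes of activation pattern never have to be counted. For unscaled potentials this makes the kernel nearly constant, and $r$ decays exponentially. For scaled potentials the kernel moves, but it is bounded below as long as $\lambda$ is bounded. In turn $\lambda$ stays bounded because its velocity points inward on a large sphere.

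\paragraph{Interpolation identifies the limit}
Integration in time gives
\[
f(x,\theta(t))-f(x,\hat\theta)=h_{\lambda(t)}(x)+o_p(1).
\]
Here $h_\lambda(x)=K_x^T\lambda/\phi''(0)$ for unscaled potentials, and $h_\lambda$ is given by \eqref{eq:family} for scaled ones. At $t=\infty$ and $x=x_i$, the left side equals $r_i(0)$. These $m$ equations determine $\lambda(\infty)$ up to $o_p(1)$.

\paragraph{The limit is optimal}
With an explicit candidate $\bar h$ in hand, it remains to verify that it is the minimizer. Once the objective is written in terms of output weights, this is the Pythagorean identity or its Bregman version.

\section{Conclusion}

For both kinds of potential, the implicit bias of mirror flow in a wide shallow network is determined by $m$ equations for the integrated residual. Working with these equations avoids any comparison of two trajectories, and it removes the restriction to nearly quadratic scaled potentials.

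\paragraph{Limitations and future work}
As in the original results, the data set is fixed, time is continuous, and the penalties in terms of derivatives concern univariate inputs. For ReLU networks with scaled potentials, \eqref{eq:family} describes the limit, but we have no closed form for the corresponding penalty.

\appendix
\section*{Appendix}

\begin{itemize}
\item Appendix~\ref{app:uns} proves Theorem~\ref{thm:uns}.
\item Appendix~\ref{app:sc} proves Theorem~\ref{thm:sc}.
\item Appendix~\ref{app:hyp} shows why the hypotheses are needed. The proofs do not use it.
\end{itemize}

\section{Proof of Theorem~\ref{thm:uns}}\label{app:uns}

\subsection{The network near initialization}

This subsection applies to both activations.

\begin{lemma}\label{lem:gram}
Under Assumption~\ref{as:data}, the least eigenvalue $\gamma$ of $G$ is positive.
\end{lemma}

\begin{proof}
If $c^TGc=0$, the continuous function $F(w,b)=\sum_ic_i\sigma(w^Tx_i-b)$ vanishes on $\mathbb S^{d-1}\times S$. We show that $c=0$. The case $m=1$ is clear from $\sigma(u)+\sigma(-u)\ge|u|$, so let $m\ge2$.

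Suppose $d=1$ and $x_1<\dots<x_m$. All the points $\pm x_i$ lie in $S$. The function $F(1,\cdot)$ vanishes at the $x_i$ and is affine between them, so it vanishes on $[x_1,x_m]$. It has a kink at $x_i$ unless $c_i=0$, hence $c_i=0$ for $1<i<m$. Then $F(1,x_1)=c_m(x_m-x_1)$ and $F(-1,-x_m)=c_1(x_m-x_1)$, so $c=0$.

Suppose $d\ge2$. If $\|x_j\|>b_*$, the open set $\{w\in\mathbb S^{d-1}:\pB(w^Tx_j)>0\}$ is nonempty, so it contains a $w$ for which the numbers $w^Tx_i$ are distinct. Then $F(w,\cdot)$ vanishes near $w^Tx_j$ and has no kink there, so $c_j=0$. The remaining inputs have norm $b_*$. Thus $0=F(w,b)=w^T\sum_ic_ix_i-b\sum_ic_i$ for all unit $w$ and all negative $b\in S$. Both sums vanish, and affine independence gives $c=0$.
\end{proof}

Let $v(x)$ be the vector in parameter space with $a_k$-coordinate $\sigma_x(\hat z_k)$ for $k=1,\dots,n$ and all other coordinates zero.

\begin{lemma}\label{lem:init}
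We have $\|r(0)\|=O_p(1)$ and $n^{-1}v(x)^Tv(x')=K(x,x')+o_p(1)$. For each $x$ there is a constant $M_x$ such that, with high probability,
\begin{equation}\label{eq:grad}
\|\nabla_\theta f(x,\theta)-v(x)\|\le M_x\qquad\text{whenever }\|\theta-\hat\theta\|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\E\cA=0$, we have $\E f(x,\hat\theta)^2=K(x,x)\,\E\cA^2+\E\cD^2$, which gives the first claim. The second is the law of large numbers. For \eqref{eq:grad}, recall that $\sigma$ is $1$-Lipschitz. The $a$-block of the difference has entries $\sigma_x(z_k)-\sigma_x(\hat z_k)$, so its norm is at most $1+\|x\|$. The $z$-block has norm at most $(1+\|x\|)\|a\|\le(1+\|x\|)(1+\|\hat a\|)$, and the $a_0$-entry is $1$. Finally, $\|\hat a\|^2\to\E\cA^2$ in probability.
\end{proof}

\subsection{Convergence and the learned function}

\begin{proof}[Proof of Theorem~\ref{thm:uns}(a)]
Let $U$ be the ball $\|\theta-\hat\theta\|\le n^{-1/4}$, and let $q=1/\phi''(0)$. By continuity of $\phi''$, we have $\|Q-qI\|=o(1)$ on $U$. By Lemma~\ref{lem:init}, $\nabla_\theta f(x,\theta)$ is within $O_p(1)$ of $v(x)$, and $\|v(x)\|=O_p(\sqrt n)$. Therefore, uniformly on $U$,
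\begin{equation}\label{eq:kernel}
n^{-1}\nabla_\theta f(x,\theta)^TQ\,\nabla_\theta f(x',\theta)=qK(x,x')+o_p(1).
\end{equation}
In particular $H=qG+o_p(1)$. So with high probability $H\succeq\kappa I$ on $U$, where $\kappa=q\gamma/2$. As long as the flow stays in $U$, \eqref{eq:flow} gives
\[
\|r(t)\|\le e^{-\kappa t}\|r(0)\|,\qquad \int_0^t\|r\|\le\frac{\|r(0)\|}{\kappa}=O_p(1),\qquad
\int_0^t\|\dot\theta\|\le\frac1n\int_0^t\|Q\|\|J\|\|r\|=O_p(n^{-1/2}).
\]
With high probability the last bound is less than $n^{-1/4}$. The flow then never reaches the boundary of $U$. It exists for all time and has finite length, so it converges. This proves the decay of $r$ with $C_2=\kappa/m$, and \eqref{eq:kernel} gives $\sup_t\|H(t)-H(0)\|=o_p(1)$.

By \eqref{eq:grad} and the sub-Gaussian tail of $\cB$, all entries of $J$ are bounded by $\max_k|\hat b_k|+O_p(1)=O_p(\sqrt{\log n})$. Since $Q$ is diagonal and bounded, integrating \eqref{eq:flow} gives $\sup_t\|\theta(t)-\hat\theta\|_\infty=O_p(\sqrt{\log n}/n)$. Thus any $C_1>0$ will do.
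\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uns}(b)]
By the chain rule, \eqref{eq:kernel} and $\int_0^\infty\|r\|=O_p(1)$,
\begin{equation}\label{eq:integrated}
f(x,\theta(\infty))-f(x,\hat\theta)=\int_0^\infty\big(qK_x+o_p(1)\big)^Tr(t)\dd t=qK_x^T\lambda(\infty)+o_p(1).
\end{equation}
Take $x=x_1,\dots,x_m$. Since $r(\infty)=0$, we get $r(0)=qG\lambda(\infty)+o_p(1)$, that is, $q\lambda(\infty)=G^{-1}r(0)+o_p(1)$. The right side of \eqref{eq:integrated} is therefore $\bar h(x)+o_p(1)$. The function $\bar h$ does not depend on $\phi$, and $\phi(u)=u^2$ gives gradient flow.
\end{proof}

\subsection{The variational problem}\label{app:func}

\begin{proof}[Proof of Theorem~\ref{thm:uns}(c)]
Let $h(x)=\int\alpha\sigma_x\dd\mu$ belong to $\cF_{\rm ReLU}$. We may assume $\int(1+|b|)|\alpha|\dd\mu<\infty$.\footnote{This is automatic if $S$ is bounded or an interval. In general, convergence of the integrals defining $h$ makes $(1+|b|)\alpha(1,b)\pB(b)$ integrable on left half-lines and $(1+|b|)\alpha(-1,-b)\pB(b)$ on right half-lines. That suffices for $h''=\alpha^+\pB$. Functions with $\cG_1(h)=\infty$ can be discarded. For the others, $(1+|b|)\alpha^+\pB$ is integrable by Cauchy--Schwarz, so both functions above are integrable on $\R$.}
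Put $\alpha^\pm(b)=\frac12(\alpha(1,b)\pm\alpha(-1,-b))$, evaluated at $\cB$ inside expectations. Since $[u]_+=(|u|+u)/2$ and $\pB$ is even,
\begin{equation}\label{eq:split}
2h(x)=\E\big[\alpha^+|x-\cB|\big]+x\,\E[\alpha^-]-\E[\cB\alpha^-],\qquad
\int\alpha^2\dd\mu=\E[(\alpha^+)^2]+\E[(\alpha^-)^2].
\end{equation}
From the first formula we read off
\[
h''=\alpha^+\pB,\qquad 2h'(\pm\infty)=\E[\alpha^-]\pm\E[\alpha^+],\qquad 2h(0)=\E\big[\alpha^+|\cB|\big]-\E[\cB\alpha^-].
\]
Hence
\begin{equation}\label{eq:G}
\cG_1(h)=\E[(\alpha^+)^2],\qquad \cG_2(h)=(\E[\alpha^-])^2,\qquad \cG_3(h)=\frac{(\E[\cB\alpha^-])^2}{\E\cB^2}.
\end{equation}
If $S\subset[-B,B]$, then also $h(B)+h(-B)=B\,\E[\alpha^+]-\E[\cB\alpha^-]$, which gives the second formula for $\cG_3$.

Call $\alpha$ \emph{reduced} if $\alpha^-$ is affine in $b$. Since $\E\cB=0$, we can replace $\alpha^-$ by $\E[\alpha^-]+b\,\E[\cB\alpha^-]/\E\cB^2$ without changing $h$. So we may take $\alpha$ reduced, and then \eqref{eq:split} and \eqref{eq:G} give
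\[
\cG_1(h)+\cG_2(h)+\cG_3(h)=\int\alpha^2\dd\mu .
\]

The function $\bar h$ satisfies the constraints, and it is represented by $\bar\alpha=s^TG^{-1}r(0)$. This $\bar\alpha$ is Lipschitz, so $\bar h\in\cF_{\rm ReLU}$. It is reduced because $\sigma_{x_i}^-(b)=(x_i-b)/2$. If $h$ also satisfies the constraints, then $\alpha-\bar\alpha$ is orthogonal to every $\sigma_{x_i}$, and hence to $\bar\alpha$. Thus
\[
\int\alpha^2\dd\mu=\int\bar\alpha^2\dd\mu+\int(\alpha-\bar\alpha)^2\dd\mu,
\]
and $\bar h$ is the unique minimizer.
\end{proof}

\section{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

The first two subsections apply to both activations. Since $S$ is compact, \eqref{eq:grad} gives a constant $M$ with two properties: $\|s\|\le M$ on $\supp\mu$, and, with high probability, every column of $J$ has norm at most $M$ whenever $\|\theta-\hat\theta\|\le1$.

\subsection{The interpolation equations}

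Put $T(\lambda)=(h_\lambda(x_i))_{i=1}^m=\int\xi(\lambda^Ts)\,s\dd\mu$.

\begin{lemma}\label{lem:T}
For every $\rho>0$ there is $R>0$ such that, with $q=\min_{|u|\le RM+1}\xi'(u)>0$:
\begin{enumerate}[(i),leftmargin=*]
\item $e^TT(Re)>\rho+1$ for every unit vector $e$;
\item $\|T(\lambda)-T(\lambda')\|\ge q\gamma\|\lambda-\lambda'\|$ whenever $\|\lambda\|,\|\lambda'\|\le R$;
\item if $\|r_0\|\le\rho$, then $T(\bar\lambda)=r_0$ has a unique solution in $\R^m$, and $\|\bar\lambda\|<R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integrand in $e^TT(Re)=\int\xi(Re^Ts)\,e^Ts\dd\mu$ is nonnegative. As $R\to\infty$ it increases to infinity wherever $e^Ts\ne0$, which is a set of positive measure by Lemma~\ref{lem:gram}. So the open sets $\{e:e^TT(Re)>\rho+1\}$ increase with $R$ and cover the unit sphere. Compactness gives (i).

We have $T=\nabla\Psi$ for $\Psi(\lambda)=\int\Xi(\lambda^Ts)\dd\mu$, where $\Xi'=\xi$. The Hessian $\int\xi'(\lambda^Ts)ss^T\dd\mu$ is positive definite everywhere, and it is at least $q\gamma I$ on the ball $\|\lambda\|\le R$. This gives (ii) and the uniqueness in (iii). By (i), $\Psi(\lambda)-r_0^T\lambda$ has positive outward derivative on the boundary of the ball. Its minimum over the ball is therefore attained at an interior point, where $T=r_0$.
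\end{proof}

\subsection{Convergence and the learned function}

\begin{proof}[Proof of Theorem~\ref{thm:sc}(a) and (b)]
Equation \eqref{eq:flow} says that $\phi'(n(\theta_j-\hat\theta_j))$ has time derivative $(J^Tr)_j$. Hence
\begin{equation}\label{eq:mirror}
n(\theta_j-\hat\theta_j)=\xi(\zeta_j),\qquad Q_{jj}=\xi'(\zeta_j),\qquad\text{where }\zeta(t)=\int_0^tJ^Tr .
\end{equation}
Fix $\rho$ and work on the event $\|r(0)\|\le\rho$. Take $R$ and $q$ from Lemma~\ref{lem:T}, and set
\[
\kappa=q\gamma/2,\qquad \Lambda=1+\rho/\kappa,\qquad C_1=\max_{|u|\le M\Lambda}|\xi(u)| .
\]
Let $\tau\in(0,\infty]$ be the first time at which one of the inequalities
\begin{equation}\label{eq:stop}
\|\theta(t)-\hat\theta\|<1,\qquad \int_0^t\|r\|<\Lambda,\qquad \|\lambda(t)\|<R
\end{equation}
fails. We show that, with high probability, none of them can fail at a finite $\tau$. All estimates below are for finite $t\le\tau$.

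\emph{The first inequality.} We have $|\zeta_j|\le M\Lambda$. So \eqref{eq:mirror} gives $\|\theta-\hat\theta\|_\infty\le C_1/n$, and hence $\|\theta-\hat\theta\|=O(n^{-1/2})$.

\emph{The second inequality.} The $a_k$-column of $J$ is $s(z_k)=s(\hat z_k)+O(1/n)$. Therefore, uniformly in $k$,
\begin{equation}\label{eq:zeta}
\zeta_{a_k}(t)=\lambda(t)^Ts(\hat z_k)+O(1/n).
\end{equation}
For large $n$ this gives $|\zeta_{a_k}|\le RM+1$, so the corresponding entries of $Q$ are at least $q$. Keeping only these coordinates in $H$, we get, with high probability,
\[
H\succeq\frac qn\sum_{k=1}^ns(z_k)s(z_k)^T=qG+o_p(1)\succeq\kappa I .
\]
Thus $\|r(t)\|\le e^{-\kappa t}\|r(0)\|$ and $\int_0^t\|r\|\le\rho/\kappa<\Lambda$.

\emph{The third inequality.} Fix $x$. Integrate \eqref{eq:grad} along the segment from $\hat\theta$ to $\theta(t)$, and then use \eqref{eq:mirror}, \eqref{eq:zeta} and the local Lipschitz continuity of $\xi$:
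\begin{equation}\label{eq:pred}
\begin{aligned}
f(x,\theta(t))-f(x,\hat\theta)&=v(x)^T(\theta(t)-\hat\theta)+O(n^{-1/2})\\
&=\frac1n\sum_{k=1}^n\xi\big(\lambda(t)^Ts(\hat z_k)\big)\sigma_x(\hat z_k)+O(n^{-1/2})
=h_{\lambda(t)}(x)+o_p(1).
\end{aligned}
\end{equation}
The last step is the law of large numbers. It is uniform on $\|\lambda\|\le R$, because the summands are bounded and uniformly Lipschitz in $\lambda$ there, so it suffices to apply it on a finite net. On the training inputs, \eqref{eq:pred} reads
\begin{equation}\label{eq:dual}
\dot\lambda(t)=r(t)=r(0)-T(\lambda(t))+o_p(1).
\end{equation}
Suppose $\lambda(\tau)=Re$ for a unit vector $e$. Since $\lambda$ is $C^1$ and reaches the sphere from inside, $e^T\dot\lambda(\tau)\ge0$. But \eqref{eq:dual} and Lemma~\ref{lem:T}(i) give $e^T\dot\lambda(\tau)<-1+o_p(1)$, which is negative with high probability.

Hence $\tau=\infty$, and \eqref{eq:lazy-sc} holds with $C_2=\kappa/m$. Since $r$ is integrable and $J$ is bounded, $\lambda(t)$ and $\zeta(t)$ converge. By \eqref{eq:mirror}, so does $\theta(t)$. This proves (a).

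By Lemma~\ref{lem:T}(iii), there is a unique $\bar\lambda$ with $T(\bar\lambda)=r(0)$, and $\bar h=h_{\bar\lambda}$. Letting $t\to\infty$ in \eqref{eq:dual} gives $T(\lambda(\infty))=T(\bar\lambda)+o_p(1)$. By Lemma~\ref{lem:T}(ii), $\lambda(\infty)=\bar\lambda+o_p(1)$. Since $h_\lambda(x)$ is Lipschitz in $\lambda$ on the ball, \eqref{eq:pred} proves (b) on the event $\|r(0)\|\le\rho$. As $\|r(0)\|=O_p(1)$ and $\rho$ is arbitrary, (b) follows.
\end{proof}

\subsection{The variational problem}

\begin{proof}[Proof of Theorem~\ref{thm:sc}(c)]
If $h\in\cF_{\rm Abs}$ is represented by the even function $\alpha$, then $h(x)=\E[\alpha(1,\cB)|x-\cB|]$. So $h''=2\alpha(1,\cdot)\pB$, and the objective equals $\int\phi(\alpha)\dd\mu$. The function $\bar\alpha=\xi(\bar\lambda^Ts)$ is even and continuous on the compact set $\supp\mu$, so $\bar h\in\cF_{\rm Abs}$. Since $\phi'(\bar\alpha)=\bar\lambda^Ts$,
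\[
\int\phi(\alpha)\dd\mu-\int\phi(\bar\alpha)\dd\mu=\int D_\phi(\alpha,\bar\alpha)\dd\mu+\sum_{i=1}^m\bar\lambda_i\big(h(x_i)-\bar h(x_i)\big).
\]
If $h$ satisfies the constraints, the sum vanishes. The remaining integral is positive unless $\alpha=\bar\alpha$ almost everywhere.
\end{proof}

\section{Discussion of the hypotheses}\label{app:hyp}

\paragraph{Affine independence}
Suppose Assumption~\ref{as:data}(i) holds and (ii) fails. An example is $S=\{1\le|b|\le2\}$ with the four inputs $(\pm1,0),(0,\pm1)$. Let $c\ne0$ be an affine dependence among the inputs of norm $b_*$, and take labels with $\sum_ic_iy_i\ne0$. A unit with $|b|\ge b_*\|w\|$ is affine on the ball of radius $b_*$, so it has $c^Ts(z)=0$. This includes every unit at initialization.

If $\|\theta-\hat\theta\|_\infty=O(n^{-1/2})$, then $c^Ts(z_k)=O(n^{-1/2})$ for all $k$. Moreover, this number vanishes unless $b_*\le|\hat b_k|\le b_*+O(n^{-1/2})$, which holds for only $o_p(n)$ indices. Since $\|a\|=O_p(1)$, Cauchy--Schwarz gives
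\[
\sum_ic_if(x_i,\theta)=\sum_ka_k\,c^Ts(z_k)=o_p(1).
\]
So with high probability no such $\theta$ comes close to fitting the labels, and both \eqref{eq:lazy} and \eqref{eq:lazy-sc} fail.

\paragraph{Centered output weights}
Take the ReLU, $d=m=1$, $x_1=y_1=0$, $\cA=-1$, $\cD=0$, Gaussian $\cB$ and $Q=I$. Then $r(0)/\sqrt n$ tends in probability to a positive constant, and $r(t)$ keeps its sign. If \eqref{eq:lazy} held, we would have $\sup_tH(t)=O_p(1)$ and $r(0)=\int_0^\infty Hr$. So $\int_0^\infty r$ would be at least of order $\sqrt n$. The unit $k$ with the smallest initial bias would have activation at least $-\hat b_k-o(1)\to\infty$ at all times. Then
\[
\sqrt n\,(a_k(\infty)-\hat a_k)=n^{-1/2}\int_0^\infty\sigma_0(z_k)\,r\dd t\to\infty
\]
in probability, contradicting \eqref{eq:lazy}.

\paragraph{Dependence on the initial residual}
By the first line of \eqref{eq:pred}, the bounds \eqref{eq:lazy-sc} force $\|r(0)\|\le MC_1+o(1)$. If $\E\cA^2>0$, then $f(x_1,\hat\theta)$ converges in law to the sum of $\cD$ and an independent nondegenerate Gaussian, which is unbounded. So no $C_1$ chosen independently of $r(0)$ can work in \eqref{eq:lazy-sc} with probability tending to one.

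\end{document}
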